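\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Sparse Regression Codes with Side-Information:\\
A Short Proof of the Coding Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
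We give a short, self-contained proof of the theorems of Venkataramanan
and Tatikonda on nested sparse regression codes for Gaussian Wyner-Ziv
coding and dirty paper coding. Their argument rests on separate source
and channel coding theorems. Here one Gallager bound yields both: a
sparse regression code that decodes well is also a good quantizer, by
the inequalities of Fano and Talagrand. No second moment computation is
needed, and the restrictions that came from it disappear. The Wyner-Ziv
rate is attained at every nontrivial distortion, with minimum-distance
encoding and decoding, whenever the section size tends to infinity. The
dirty paper capacity is attained, with a coupling-based encoder and
minimum-distance decoding, whenever the section size satisfies the
channel coding condition of Joseph and Barron.
\end{abstract}

\section{Introduction}
Coding with side-information calls for two codes in one. In the
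Wyner-Ziv problem \cite{WZ}, a quantizer has to be split into bins that
are good channel codes. In dirty paper coding \cite{Costa}, a channel
code has to be split into bins that are good quantizers. Venkataramanan
and Tatikonda \cite{VT12} observed that a sparse regression code (SPARC)
splits naturally into smaller SPARCs. Their two main theorems give the
rates that such nested codes achieve in the Gaussian versions of these
problems.

Most of the work behind those theorems is in two imported results. The
channel coding theorem of Joseph and Barron \cite{JB} combines two
modified union bounds with an analysis of the section size. The source
coding theorem \cite{VJT} uses sharp large deviation estimates for pairs
of overlapping codewords, and is rate-optimal only at small distortions.
A refined second moment method later covered all distortions \cite{VT17},
again with a lower bound on the section size. These results are surveyed
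in \cite[Chs.~2, 6, 9]{VTB}, and the Wyner-Ziv theorem has recently been
applied to key agreement with its original section size condition
\cite{AM}. Reeves and Venkataramanan \cite{RV} give a direct analysis of
greedy encoding, but it uses unequal coefficients to reach the optimal
rate and does not treat binning.

Combining the two imported results also takes some care. In \cite{VT12},
the channel coding theorem is applied with the quantization error as part
of the noise. That error depends on the codebook, whereas the theorem
assumes independent Gaussian noise.

In this paper, we prove both theorems of \cite{VT12} without either
imported result. The proof has three ingredients:
\begin{enumerate}
\item Gallager's bound shows that, below capacity, the decoder gets
almost all sections right.
\item By Fano's inequality, a codeword plus enough noise is then close to
Gaussian in normalized relative entropy, even given the codebook. By
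Talagrand's inequality, a Gaussian source is therefore close to a
codeword plus \emph{independent} Gaussian noise.
\item This representation reduces each side-information problem to
decoding over an AWGN channel.
\end{enumerate}
The second step replaces the whole source coding analysis. It also gives
the means to handle the dependence just described.

The tools are known. The first step is the multiple-access bound of
Gallager \cite{Gal}, with sections in the role of users; see \cite{Pol}
for its use with many users and \cite[Lemma~3]{JB} for a related bound.
Shamai and Verd\'u \cite{SV} showed that good channel codes approximate
the capacity-achieving output distribution, and Polyanskiy and Verd\'u
\cite{PV} combined this with Talagrand's inequality \cite{Tal}. Kipnis
and Reeves \cite{KR} couple the quantization error of random spherical
codes to Gaussian noise. Drawing the codeword from a posterior
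distribution is the likelihood encoder of Song, Cuff and Poor \cite{SCP},
and the transfer of exponential bounds from a planted model follows
Achlioptas and Coja-Oghlan \cite{AC}. The contribution here is to
assemble these ideas into a short proof for SPARCs.

Section \ref{sec:sparc} defines the codes, and Section \ref{sec:p2p}
carries out the first two steps. Sections \ref{sec:wz} and \ref{sec:dp}
prove the two theorems. The Wyner-Ziv scheme is that of \cite{VT12} with
one constant retuned. For dirty paper coding we keep the codebook
structure and the decoder, but replace the minimum-distance encoder; the
theorem in \cite{VT12} asserts the existence of a code and does not
prescribe its encoder. Neither scheme is claimed to be computationally
efficient.

\emph{Notation}: For $x\in\mathbb{R}^n$, $\norm{x}$ is the Euclidean norm
and $\abs{x}=\norm{x}/\sqrt n$. We write $\phi_a$ for the distribution
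$\mc N(0,aI_n)$ and for its density. Logarithms are natural,
$C(v)=\frac12\log(1+v)$, and $\KL$ is relative entropy. Limits are taken
as $n\to\infty$. A quantity is \emph{exponentially small} if it is at
most $e^{-cn}$ for some $c>0$ and all large $n$. Probabilities include
the randomness of the design matrix unless it has been fixed.

\section{Sparse Regression Codes}\label{sec:sparc}
Let $\bA$ be an $n\times ML$ matrix of independent $\mc N(0,1)$ entries.
Its columns $\bA_{\ell,m}$ are grouped into $L$ sections of size $M$. The
SPARC of \emph{power} $p$ has the codewords
\[
\bW_j=\sqrt{\frac pL}\,\sum_{\ell=1}^L\bA_{\ell,j_\ell},
\qquad j\in\{1,\dots,M\}^L .
\]
Thus $\bW_j=\bA\beta$, where $\beta$ has one entry $\sqrt{p/L}$ in each
section and zeros elsewhere. Every codeword has distribution $\phi_p$.

By a SPARC of \emph{rate} $R>0$ we mean a sequence of such codes with
\begin{equation}\label{eq:rate}
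R_n:=\frac{L\log M}{n}\to R,\qquad M\to\infty .
\end{equation}
In particular $L=o(n)$, so there are only $2^L=e^{o(n)}$ sets of
sections. The code has \emph{section exponent} $b$ if
$\log M/\log L\to b$. The choice made in \cite{VT12}, namely $M=L^b$ with
$bL\log L=nR$, satisfies these conditions for every $b>0$. Stating them
as limits allows for rounding to integers.

\begin{defi}[Nested SPARC \cite{VT12}]
Let $R_1>R_2>0$. Take a SPARC of rate $R_1$ and cut every section into
subsections of size $M'$, where $(L\log M')/n\to R_2$. A \emph{bin}
consists of the codewords that use one prescribed subsection in each
section. The result is a nested SPARC with rates $(R_1,R_2)$.
\end{defi}

Each bin is a SPARC of rate $R_2$. There are $(M/M')^L$ bins, so the bin
index has rate $R_1-R_2$.

\section{SPARC for Point-to-Point Channel and Source Coding}
\label{sec:p2p}

\subsection{Decoding in Gaussian Noise}
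Fix an index $j$ in a SPARC of power $p$ and rate $R$. The decoder
observes $\bW_j+\bZ$, where $\bZ\sim\phi_N$ is independent of $\bA$, and
returns the index of the nearest codeword. Let $\Delta$ be the number of
sections in which this index differs from $j$, and put $v=p/N$. The
bounds below do not depend on $j$, so they also hold for a random index
independent of $(\bA,\bZ)$.

\begin{lem}\label{lem:gal}
For $0<\rho\le1$, $1\le k\le L$ and $\theta=k/L$,
\begin{equation}\label{eq:gal}
\Pr(\Delta=k)\le\binom Lk
e^{-n\rho\left[C\left(\frac{\theta v}{1+\rho}\right)-\theta R_n\right]}.
\end{equation}
If $R<C(v)$, then $\Pr(\Delta>\eta L)$ is exponentially small for every
$\eta>0$.
\end{lem}

\begin{IEEEproof}
Fix a set of $k$ sections, and consider the at most $M^k$ competing
indices that differ from $j$ exactly on this set. Subtract the
contribution of the other sections, which is common to all of them. The
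observation becomes $\bW+\bZ$ with $\bW\sim\phi_{\theta p}$. Each
competing codeword becomes a $\phi_{\theta p}$ vector independent of
$(\bW,\bZ)$.

Put $s=1/(1+\rho)$ and $g(y)=\E[\phi_N(y-\bW)^s]$. Condition on $\bW=w$
and $\bW+\bZ=y$. By Markov's inequality, a given competitor is at least
as close to $y$ as $w$ is with probability at most $g(y)/\phi_N(y-w)^s$.
By the union bound and $\min\{1,x\}\le x^\rho$, some competitor is that
close with probability at most
\[
\left(\frac{M^k g(y)}{\phi_N(y-w)^s}\right)^{\rho}.
\]
Since $1-s\rho=s$, the average of this over $(w,y)$ is
$M^{k\rho}\int g^{1+\rho}$. A Gaussian integral gives
\[
g^{1+\rho}=(1+s\theta v)^{-n\rho/2}\,\phi_{N+s\theta p}.
\]
As $M^k=e^{n\theta R_n}$, summing over the sets proves \eqref{eq:gal}.

If $R<C(v)$, choose $\rho$ so small that $R<C(sv)$. By concavity, the
bracket in \eqref{eq:gal} is at least $\theta[C(sv)-R_n]$. For
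$\theta>\eta$ and large $n$ this exceeds a positive constant, while the
binomial coefficients sum to at most $2^L=e^{o(n)}$.
\end{IEEEproof}

The same bound gives exact recovery, which is needed only in Section
\ref{sec:dp}. Let $t=\frac{v}{(1+v)\log(1+v)}\in(0,1)$. In terms of $t$,
the threshold of Joseph and Barron used in \cite[eq.~(8)]{VT12} reads
\begin{equation}\label{eq:b0}
b_0(v)=\begin{cases}
4t/(1-t)^2, & t>1/3,\\
1/(1-2t), & t\le1/3.
\end{cases}
\end{equation}
Both branches equal $3$ at $t=1/3$, so $b_0$ is continuous.

\begin{lem}\label{lem:exact}
If $R<C(v)$ and the section exponent $b$ exceeds $b_0(v)$, then
$\Pr(\Delta>0)\to0$.
\end{lem}

\begin{IEEEproof}
The inequality $\log(1+v)\le v/\sqrt{1+v}$, which is $x\le\sinh x$ at
$x=C(v)$, gives $v/(2R)\ge1/t$. Take $\rho=\min\{1,\frac{1-t}{2t}\}$.
Then
\[
\lambda_0:=\rho\left[\frac{v}{2R(1+\rho)}-1\right]\ge
\begin{cases}
\frac{(1-t)^2}{2t(1+t)}, & t>1/3,\\[3pt]
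\frac{1-2t}{2t}, & t\le1/3.
\end{cases}
\]
In both cases $\lambda_0\ge1/b_0(v)>1/b$. Fix
$\lambda\in(1/b,\lambda_0)$. The exponential factor in \eqref{eq:gal} is
$M^{-k}$ raised to the power
\[
\rho\left[\frac{C(\theta v/(1+\rho))}{\theta R_n}-1\right],
\]
and this power tends to $\lambda_0$ as $\theta\to0$ and $n\to\infty$.
Hence there is $\eta>0$ such that $\Pr(\Delta=k)\le(LM^{-\lambda})^k$ for
$1\le k\le\eta L$ and large $n$. The sum of these bounds tends to zero
because $b\lambda>1$. Lemma \ref{lem:gal} covers $k>\eta L$.
\end{IEEEproof}

\subsection{From Decoding to Quantization}
Let $\mu$ be a finite mixture of translates of some $\phi_d$. Define
$T:\mathbb{R}^n\to\mathbb{R}^n$ one coordinate at a time: $T_i(x)$ is the
$\Phi(x_i/\sigma)$-quantile of the $i$th coordinate under $\mu$, given
that the earlier coordinates equal $T_1(x),\dots,T_{i-1}(x)$. Here $\Phi$
is the standard normal distribution function. The map $T$ carries
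$\phi_{\sigma^2}$ to $\mu$, and it is jointly measurable in $x$ and the
centers of the mixture.

\begin{fact}[Talagrand \cite{Tal}]\label{fact:tal}
If $\bX\sim\phi_{\sigma^2}$, then
\[
\E\norm{T(\bX)-\bX}^2\le2\sigma^2\KL(\mu\,\|\,\phi_{\sigma^2}).
\]
\end{fact}

We recall the standard proof, scaling so that $\sigma=1$. The Jacobian
matrix of $T$ is triangular with positive diagonal, so a change of
variables gives
\[
\KL(\mu\,\|\,\phi_1)=\E\Big[\frac{\norm{T(\bX)}^2-\norm{\bX}^2}{2}
-\sum_i\log\partial_iT_i(\bX)\Big].
\]
By $\log x\le x-1$ and Gaussian integration by parts, the sum has mean at
most $\E[\langle\bX,T(\bX)\rangle-\norm{\bX}^2]$. Substituting this
proves the inequality.

\begin{lem}\label{lem:couple}
Consider a SPARC of power $p$ and rate $R\ge C(p/d)$, where $d>0$. Let
$\bX\sim\phi_{p+d}$ be independent of $\bA$. From $(\bA,\bX)$ and
independent randomness, one can produce an index $J$ and a vector $\bV$
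such that $\bA,J,\bV$ are independent, $J$ is uniform, $\bV\sim\phi_d$,
and
\[
\E\abs{\bX-\bW_J-\bV}^2\to0 .
\]
\end{lem}

\begin{IEEEproof}
Start with independent $\bA,J,\bV$ having the stated distributions, and
put $\tilde\bX=\bW_J+\bV$. We claim that $I(\bA;\tilde\bX)=o(n)$.

Given $\delta>0$, define $d'<d$ by $C(p/d')=R+\delta$. Write
$\bV=\bV'+\bV''$ with independent Gaussian parts of variances $d'$ and
$d-d'$, and let $\bY=\bW_J+\bV'$. By Lemma \ref{lem:gal}, decoding from
$\bY$ gives $\E\Delta=o(L)$. Given the decoded index, $J$ is determined
by the set of wrong sections and the correct column in each of them.
This gives Fano's inequality in the form
\[
H(J\mid\bY,\bA)\le L\log2+\E\Delta\,\log M=o(n).
\]
Since $\bY\sim\phi_{p+d'}$, we have $I(\bA,J;\bY)=nC(p/d')$. By data
processing and the chain rule,
\begin{align*}
I(\bA;\tilde\bX)&\le I(\bA;\bY)=I(\bA,J;\bY)-I(J;\bY\mid\bA)\\
&=n(R+\delta)-nR_n+H(J\mid\bY,\bA)\\
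&=n\delta+o(n).
\end{align*}
As $\delta$ is arbitrary, the claim follows.

Let $\mu_{\bA}$ be the law of $\tilde\bX$ given $\bA$. The unconditional
law is $\phi_{p+d}$, so the claim says that
$\E\KL(\mu_{\bA}\|\phi_{p+d})=o(n)$. Let $T_{\bA}$ be the map of Fact
\ref{fact:tal} from $\phi_{p+d}$ to $\mu_{\bA}$. Now realize $\tilde\bX$
as $T_{\bA}(\bX)$, draw $J=j$ with probability proportional to
$\phi_d(\tilde\bX-\bW_j)$, and set $\bV=\tilde\bX-\bW_J$. By Bayes' rule,
$(\bA,J,\bV)$ has the same joint law as before. Fact \ref{fact:tal} gives
$\E\abs{\bX-\tilde\bX}^2\to0$.
\end{IEEEproof}

By the triangle inequality and the law of large numbers, the lemma
implies that for every $\delta>0$,
\begin{equation}\label{eq:cover}
\Pr\Big(\min_j\abs{\bX-\bW_j}^2>d(1+\delta)\Big)\to0 .
\end{equation}

\section{SPARC for Wyner-Ziv Coding}\label{sec:wz}
The encoder observes $\bX\sim\phi_{\sigma^2}$. The decoder has the
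side-information $\bY=\bX+\bZ$, where $\bZ\sim\phi_N$ is independent of
$\bX$, and produces $\hat\bX$. The error probability at distortion $D$ is
$P_e=\Pr(\abs{\bX-\hat\bX}^2>D)$. Assume that
$0<D<\Var(X|Y)=(1/\sigma^2+1/N)^{-1}$, and as in \cite{VT12} let
\[
Q=\frac{\Var(X|Y)\,D}{\Var(X|Y)-D},\qquad
\snr=\frac{\sigma^4}{\sigma^2Q+(\sigma^2+Q)N}.
\]
With $d_0=\sigma^2Q/(\sigma^2+Q)$, these definitions become
\begin{equation}\label{eq:d0}
\frac1D=\frac1{d_0}+\frac1N,\qquad \snr=\frac{\sigma^2-d_0}{d_0+N}.
\end{equation}

The idea is to match the codeword power exactly to the rate $R_1$. If the
source were a random codeword plus independent noise, errors would be
exponentially rare. With the matched power, passing to the true source
costs only a factor $e^{n\delta}$ on a typical event. A few wrong
sections add little distortion, so exact decoding is unnecessary.

\begin{thm}\label{thm:wz}
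Let $R_1>\frac12\log\frac{\sigma^2+Q}{Q}$ and $0<R_2<C(\snr)$. A nested
SPARC with rates $(R_1,R_2)$, any section size $M\to\infty$, and power
$\sigma^2(1-e^{-2R_1})$ has $P_e\to0$ under minimum-distance encoding and
decoding. Hence, for every $\epsilon>0$ and all large $n$, some
realization of $\bA$ gives a code of rate $R_1-R_2$ with $P_e<\epsilon$.
\end{thm}

This contains \cite[Theorem~1]{VT12}, which assumes in addition that
$R_1>\sigma^2/(\sigma^2+Q)$ and that $M=L^b$ with
\[
b>\max\left\{\frac{2.5R_1}{R_1-\sigma^2/(\sigma^2+Q)},\
\frac{R_1}{R_2}\,b_0(\snr)\right\}.
\]

\begin{corr}
For every $0<D<\Var(X|Y)$, nested SPARCs with $M\to\infty$ achieve the
Wyner-Ziv rate $\frac12\log\frac{\Var(X|Y)}{D}$.
\end{corr}

\begin{IEEEproof}
By \eqref{eq:d0}, the bounds on $R_1$ and $R_2$ differ by
$\frac12\log\frac{\sigma^2(d_0+N)}{d_0(\sigma^2+N)}
=\frac12\log\frac{\Var(X|Y)}{D}$.
\end{IEEEproof}

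\emph{Proof of Theorem \ref{thm:wz}}:
Put $d=\sigma^2e^{-2R_1}$ and $p=\sigma^2-d$, so that $R_1=C(p/d)$. The
hypothesis on $R_1$ says that $d<d_0$. By \eqref{eq:d0},
\begin{equation}\label{eq:slack}
R_2<C\Big(\frac{p}{d+N}\Big),\qquad D':=\frac{dN}{d+N}<D .
\end{equation}

\emph{Encoder}: Find the codeword $\bW_{J^*}$ nearest to $\bX$, and send
the index of its bin.

\emph{Decoder}: Find the codeword $\bW_{\hat J}$ of that bin nearest to
$\bY$, and output
\[
\hat\bX=\frac{N\bW_{\hat J}+d\bY}{d+N}.
\]

\emph{Error Analysis}: First consider the planted model. In it,
$\bA,J,\bV,\bZ$ are independent, $J$ is uniform, $\bV\sim\phi_d$, the
source is $\bX=\bW_J+\bV$, and the decoder is given the bin of $J$. Let
$\tilde P_e$ be the error probability in this model. We have
\[
\hat\bX-\bX=\frac{N}{d+N}(\bW_{\hat J}-\bW_J)+\bG,
\]
where $\bG=(d\bZ-N\bV)/(d+N)\sim\phi_{D'}$. Choose $\eta>0$ with
$\eta R_1<\frac12$ and $\sqrt{8\eta p}+\sqrt{D'}+\eta\le\sqrt D$. Call an
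index a \emph{neighbor} of $J$ if it differs from $J$ in at most $\eta L$
sections. An error requires one of the events
\begin{align*}
\mc E_1&=\{\hat J\text{ is not a neighbor of }J\},\\
\mc E_2&=\{\abs{\bW_j-\bW_J}^2>8\eta p\text{ for some neighbor }j\},\\
\mc E_3&=\{\abs{\bG}>\sqrt{D'}+\eta\}.
\end{align*}
Condition on $J$. Its bin is a SPARC of rate $R_2$, observed in the
independent noise $\bV+\bZ$. So $\Pr(\mc E_1)$ is exponentially small, by
\eqref{eq:slack} and Lemma \ref{lem:gal}. Next, $J$ has at most
$2^LM^{\eta L}=e^{n\eta R_1+o(n)}$ neighbors. For each of them,
$\bW_j-\bW_J$ has i.i.d.\ centered Gaussian entries of variance at most
$2\eta p$. Since
\[
\Pr(\chi_n^2>4n)\le e^{-n}\,\E e^{\chi_n^2/4}=2^{n/2}e^{-n}\le e^{-n/2},
\]
$\Pr(\mc E_2)$ is exponentially small. So is $\Pr(\mc E_3)$, by the
Chernoff bound. Thus $\tilde P_e\le e^{-2n\delta}$ for some
$\delta\in(0,1)$ and all large $n$.

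Now return to the true source, which is independent of $\bA$. Call a pair
$(j,x)$ \emph{typical} if $\abs{x}^2\ge\sigma^2(1-\delta)$ and
$\abs{x-\bW_j}^2\le d(1+\delta)$. By \eqref{eq:cover} and the law of
large numbers, $(J^*,\bX)$ is typical with probability $1-o(1)$. Every
typical pair satisfies
\[
\frac{\phi_{\sigma^2}(x)}{\phi_d(x-\bW_j)}
\le\Big(\frac d{\sigma^2}\Big)^{n/2}e^{n\delta}
=M^{-L}e^{n\delta+o(n)}.
\]
Let $q_{\bA}(j,x)$ be the probability, over $\bZ$ alone, of an error when
the source is $x$ and the decoder is given the bin of $j$. Summing over
the possible values of $J^*$,
\begin{align*}
P_e&\le o(1)+\E\sum_j\int_{(j,x)\text{ typical}}
 \phi_{\sigma^2}(x)\,q_{\bA}(j,x)\,dx\\
&\le o(1)+\frac{e^{n\delta+o(n)}}{M^L}\,
 \E\sum_j\int\phi_d(x-\bW_j)\,q_{\bA}(j,x)\,dx\\
&=o(1)+e^{n\delta+o(n)}\tilde P_e ,
\end{align*}
which tends to zero. \hfill$\blacksquare$

\section{SPARC for Dirty Paper Coding}\label{sec:dp}
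The channel is now $\bY=\bX+\bS+\bZ$. The state
$\bS\sim\phi_{\sigma_s^2}$, the noise $\bZ\sim\phi_N$ and the uniformly
distributed message are independent. Only the encoder sees $\bS$, which
it knows in advance. We require $\abs{\bX}^2\le P$ for every message and
state, and write $P_e$ for the probability of decoding the wrong message.

For $\alpha\in(0,1)$, Costa's auxiliary variable $U=X+\alpha S$
\cite{Costa} leads to the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
u=P+\alpha^2\sigma_s^2,\qquad \kappa=\frac{\alpha\sigma_s^2}{u},\qquad
d=\frac{P\sigma_s^2}{u},\\
\snr=\frac{(1+(1-\alpha)\kappa)^2\,u}{(1-\alpha)^2d+N}.
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{eq:id}
\begin{gathered}
\kappa^2u+d=\sigma_s^2,\qquad \kappa^2u/d=\alpha^2\sigma_s^2/P,\\
(1-\alpha\kappa)^2u+\alpha^2d=P .
\end{gathered}
\end{equation}

Lemma \ref{lem:couple} provides a vector $\tilde\bS$, close to $\bS$,
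that is exactly a codeword plus independent noise. The encoder can
replace the state by $\tilde\bS$ simply by adding $\tilde\bS-\bS$ to its
input. This costs vanishing power, and the decoder then faces an AWGN
channel.

\begin{thm}\label{thm:dp}
Let $\alpha\in(0,1)$ and
\[
C(\alpha^2\sigma_s^2/P)<R_2<R_1<C(\snr),\qquad b>b_0(\snr).
\]
For every $\epsilon>0$ and all large $n$, a nested SPARC with rates
$(R_1,R_2)$, section exponent $b$ and suitable power has a realization
that gives a deterministic code of rate $R_1-R_2$ with $P_e<\epsilon$.
\end{thm}

This contains \cite[Theorem~2]{VT12}, which assumes in addition that
$R_2>\alpha^2\sigma_s^2/u$ and
$b>2.5R_1/(R_2-\alpha^2\sigma_s^2/u)$.

\begin{corr}
Let $P,N,\sigma_s^2>0$ and $\alpha=P/(P+N)$. Nested SPARCs with any
section exponent $b>b_0(\snr)$ achieve the capacity $C(P/N)$.
\end{corr}

\begin{IEEEproof}
The bounds on $R_1$ and $R_2$ differ by
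\[
\frac12\log\frac{P(P+\sigma_s^2+N)}
{PN+\sigma_s^2[(1-\alpha)^2P+\alpha^2N]}.
\]
For the given $\alpha$ the bracket equals $PN/(P+N)$, and the expression
reduces to $C(P/N)$.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:dp}}:
By continuity, the hypotheses still hold with some $P'<P$ in place of
$P$. From now on, use $P'$ in \eqref{eq:par} and \eqref{eq:id}. Give the
nested SPARC power $u$, and denote its codewords by $\bU_j$.

\emph{Encoder}: The message selects a bin. The scaled codewords
$\kappa\bU_j$ of this bin form a SPARC of power $\kappa^2u$ and rate
$R_2>C(\kappa^2u/d)$. Apply Lemma \ref{lem:couple} to this SPARC and to
$\bS\sim\phi_{\kappa^2u+d}$, obtaining $J$ and $\bV$. Put
$\tilde\bS=\kappa\bU_J+\bV$ and
\[
\bX^\circ=(\bU_J-\alpha\tilde\bS)+(\tilde\bS-\bS).
\]
Transmit $\bX^\circ$ if $\abs{\bX^\circ}^2\le P$, and the zero vector
otherwise.

\emph{Decoder}: Over the whole codebook, find the index $j$ for which
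$(1+(1-\alpha)\kappa)\bU_j$ is nearest to $\bY$. Output its bin.

\emph{Error Analysis}: Fix the message. The encoder uses neither $\bZ$
nor the columns outside the bin, so Lemma \ref{lem:couple} shows that
$\bA,J,\bV,\bZ$ are independent. Let $\mc E_1$ be the event
$\abs{\bX^\circ}^2>P$. Let $\mc E_2$ be the event that the decoder, run
on $\bX^\circ+\bS+\bZ$, does not find $J$. An error requires $\mc E_1$ or
$\mc E_2$.

By \eqref{eq:id},
\[
\bU_J-\alpha\tilde\bS=(1-\alpha\kappa)\bU_J-\alpha\bV\sim\phi_{P'}.
\]
Since $\E\abs{\tilde\bS-\bS}^2\to0$ and $P'<P$, we get
$\Pr(\mc E_1)\to0$. Next,
\[
\bX^\circ+\bS+\bZ=(1+(1-\alpha)\kappa)\bU_J+(1-\alpha)\bV+\bZ .
\]
This is a codeword of a rate $R_1$ SPARC in independent Gaussian noise,
with signal-to-noise ratio $\snr$. Lemma \ref{lem:exact} gives
$\Pr(\mc E_2)\to0$.

Neither estimate depends on the message, so $P_e\to0$ on average over
$\bA$ and the encoder's random seed. Fixing values of both that do at
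least as well as the average gives a deterministic code.
\hfill$\blacksquare$

\section{Conclusion}
For SPARCs with equal coefficients, the Gaussian quantization property
follows from the channel coding property, in a form strong enough to
support binning. Both theorems of \cite{VT12} thereby reduce to the bound
\eqref{eq:gal}. A lower bound on the section exponent enters only where a
message must be recovered exactly. The argument does not give the optimal
excess-distortion exponent of \cite{VJT,VT17}, and it leaves open how to
implement these schemes with efficient encoders and decoders.

\end{document}
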